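# Limit laws for redundant systems with many "warm" stand-by units

Claude

*Autonomous unpublished manuscript*

All continuous limit laws of the failure time of a redundant system with a growing number of "warm" stand-by units are found under Sedyakin's model. No moment or tail conditions are imposed. The list consists of the normal law, the reflected lognormal laws, the stable laws without negative jumps, and a two-parameter family containing the extreme value laws. The domains of attraction of the last family are determined. In the accelerated failure time (AFT) model a continuous limit exists if and only if the failure time of one unit belongs to a max-domain of attraction.

**Keywords:** AFT model; Domain of attraction; Extreme values; Redundant system; Sedyakin model; Stable law; Stand-by

**AMS Subject Classification**: 60K10; 60F05; 60G70; 62N05

## 1. Introduction

A designer who protects a key component by stand-by units needs to know how the failure time of the system behaves as units are added. With "cold" reserving this time is a sum, and its limit laws are the stable laws [3]. With "hot" reserving it is a maximum, and its limit laws are the extreme value laws [4]. Which laws are possible with "warm" reserving?

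We use the model of Bagdonavičius, Masiulaitytė and Nikulin [1], based on Sedyakin's principle [2]; see also [5]. The system has one main unit and $m-1$ stand-by units. A unit has the continuous c.d.f. $F_1$ in "hot" conditions and the c.d.f. $F_2=F_1\circ g$ in "warm" conditions. Here $g(y)$ is the "hot" age equivalent to the "warm" age $y$, and $F_1(0)=g(0)=0$.

Hypothesis $H_0$ (fluent switching): the c.d.f. $K_m$ of the failure time $T^{(m)}$ of the system satisfies $K_1=F_1$ and $K_m(t)=\int_0^tF_1(t+g(y)-y)\,dK_{m-1}(y)$. Equivalently,

$$T^{(0)}=0,\qquad T^{(m)}=T^{(m-1)}+\big(X_m-g(T^{(m-1)})\big)^+, \tag{1}$$

where the $X_m$ are independent with c.d.f. $F_1$.

Hypothesis $H_0^*$ (AFT model): in addition, $g(y)=ry$ with $0<r\le1$.

Our only further assumption is that a unit ages no faster in "warm" than in "hot" conditions:

$$0\le g(y)-g(x)\le y-x\qquad(x\le y). \tag{2}$$

A c.d.f. $G$ is a *limit law* if it is continuous and, for some $a_m>0$ and $b_m$,

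$$\sup_x|K_m(b_m+a_mx)-G(x)|\to0. \tag{3}$$

Since $K_m$ is continuous, uniform convergence already forces continuity of $G$. Weak limits with atoms are not considered.

The estimation of $K_m$ for fixed $m$ is studied in [1], and a normal approximation for "warm" systems is proposed in [6]. The closest mathematical work comes from storage theory. Under $H_0^*$, recursion (1) is the "$\alpha$-sun" recursion with $\alpha=1-r$. Greenwood and Hooghiemstra [7], [8] proved that it has a limit law when $F_1$ belongs to a max-domain of attraction $D(\gamma)$. We denote these laws by $G_{r,\gamma}$; their analytic properties are studied in [9], [10]. The results of [7], [8], like general scaling theorems for Markov chains [11], assume regularity and deduce convergence. We know of no earlier converse or classification for (1).

It will be shown that under $H_0$ the limit laws are, up to location and scale, exactly the following (Theorem 6.1):

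a) the normal law;

b) the reflected lognormal laws, i.e. the laws of $-e^{\sigma\mathcal N}$ with $\sigma>0$ and $\mathcal N$ standard normal;

c) the stable laws of index $\alpha\in(0,2)$ with Lévy measure on $(0,\infty)$;

d) the laws $G_{r,\gamma}$, $0<r\le1$, $\gamma\in\mathbb R$.

The laws b) occur for neither "cold" nor "hot" reserving. They arise by a mechanism similar to that found by Resnick [12] for record values.

It will also be shown that the limit is $G_{r,\gamma}$ if and only if $F_1,F_2\in D(\gamma)$ and the ratio of their scale constants tends to $r$ (Theorem 6.2). Thus such a limit forces Sedyakin's model to be asymptotically an AFT model. In particular, the theorem of [7], [8] has a converse. For a)–c) we give examples but do not describe the domains of attraction.

The main difficulty is that $K_m$ is neither a convolution power nor an ordinary power, so (3) gives no functional equation for $G$. We rescale the system around a late moment and study the systems obtained in the limit.

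## 2. Poisson systems and the laws $G_{r,\gamma}$

Let $\nu$ be a finite measure on $\mathbb R$ with tail $N(y)=\nu(y,\infty)$, and let $g$ satisfy (2) on $\mathbb R$. Set $q=N\circ g$ and $\omega=\sup\{x:q(x)>0\}$, and fix $z_0<\omega$. Marks arrive according to a Poisson process with intensity $dt\,\nu(dy)$. A mark $y$ moves the state from $x$ to $x+(y-g(x))^+$.

Denote by $\Phi_t(x)$ the state at time $t$ starting from $x$, and set $Z_t=\Phi_t(z_0)$, $K(t,z)=\mathbf P(Z_t\le z)$. We call this a *Poisson system*. Its limit laws are defined as in (3), with $t\to\infty$. It has the following properties.

(P1) $\Phi_t(x)$ is non-decreasing in $t$ and $x$, and $\Phi_t(x)-x$ is non-increasing in $x$. This follows from (2).

(P2) Below $z$, every mark exceeding $g(z)+\delta$ gives a jump of at least $\delta$. A finite $\omega$ is a fixed point. Hence $Z_t\uparrow\omega$.

(P3) $K$ is continuous in $t$, and $\sup_z|K(t+s,z)-K(t,z)|\to0$ if $t\to\infty$, $s=o(\sqrt t)$. Indeed, the laws of the numbers of marks are close in total variation.

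(P4) $K(t,z)e^{-sq(z)}\le K(t+s,z)\le K(t,z)K(s,z)$, by (P1).

(P5) Inserting a mark $y$ changes $\Phi_t(x)$ by at most $(y-g(x))^+$. By the Poincaré inequality [13, Theorem 18.7], $\mathbf{Var}\,\Phi_t(x)$ is at most the integral of the square of this bound against the intensity. This remains true if the marks in a fixed region are deleted.

**Lemma 2.1:** *For the Poisson system with $N=1-F_1$ and $z_0=0$, we have $\sup_z|K_m(z)-K(m,z)|\to0$.*

**Proof:** Fix $z<\omega$ and set $p=q(z)$. Use the same first $k$ marks in both systems, with $k$ so large that they take the state above $z$ with probability at least $1-\varepsilon$. Afterwards only marks above $g(z)$ act. Their number is binomial $(m-k,p)$ in (1). In the Poisson system it is conditionally Poisson with mean $p(m-O_P(1))$.

The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ [14]. So the upper limit in question is at most $p+\varepsilon$. Since $F_2$ is continuous, $p$ can be made arbitrarily small. $\square$

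Set $\pi_\gamma(x)=(1+\gamma x)^{-1/\gamma}$ on $J_\gamma=\{1+\gamma x>0\}$, with $\pi_0(x)=e^{-x}$. A *Pareto function* of index $\gamma$ is $\pi_\gamma$ composed with an increasing affine map. Equivalently, it is a positive decreasing function satisfying $\pi(M_cx)=\pi(x)/c$ on an open orbit of a one-parameter affine group $(M_c)_{c>0}$ with slopes $c^\gamma$. Two Pareto functions coincide if they are asymptotically equivalent at their left end and have the same right end.

Let $E,E_1,E_2,\dots$ be independent standard exponential variables, and set

$$\eta=\gamma^{-1}\log(1-r+re^{\gamma E})\qquad(\eta=rE\text{ if }\gamma=0).$$

Then $0<\eta\le E$. Let $\chi_1<\chi_2<\cdots$ be an independent stationary renewal process on $[0,\infty)$ with steps distributed as $\eta$. Define

$$\zeta=\sum_iE_ie^{-\chi_i},\qquad G_{r,\gamma}(x)=\mathbf P(\zeta>\pi_\gamma(x)),\quad x\in J_\gamma .$$

For $r=1$ these are the extreme value laws. For $\gamma=0$ the variable $\zeta$ is gamma with shape $1/r$.

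The *standard system* has $g(x)=rx$, $z_0\in J_\gamma$ and $N(y)=\pi_\gamma(y/r)$ for $y\ge rz_0$, where $\pi_\gamma=0$ to the right of $J_\gamma$. Part (i) below is known in other forms [7], [8], [15].

**Lemma 2.2:**

*(i) In the standard system $t\pi_\gamma(Z_t)\xrightarrow{\mathcal D}\zeta$, so its limit law is $G_{r,\gamma}$.*

*(ii) $1-G_{r,\gamma}\le\pi_\gamma$, and $-\log G_{r,\gamma}\sim\pi_\gamma$ at the left end of $J_\gamma$.*

*(iii) The laws $G_{r,\gamma}$ are of distinct types, and none belongs to a)–c).*

**Proof:** (i) Let $P_i$ be the successive values of $\pi_\gamma(Z_t)$. Then $-\log P_i$ is a random walk with step $\eta$, and the holding times are $E_i/P_i$. The time $\tau_w$ needed to go below $w$ satisfies $w\tau_w=\sum_{P_i\ge w}E_iw/P_i$. By the renewal theorem, the points $\log(P_i/w)\ge0$ converge to the stationary process. Distant points contribute little in mean, so $w\tau_w\xrightarrow{\mathcal D}\zeta$ as $w\to0$. Finally, $\{t\pi_\gamma(Z_t)\ge y\}=\{w\tau_w>y\}$ for $w=y/t$.

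(ii) By (i) and (P4), $\mathbf P(\zeta>y)\ge e^{-y}$. For $0<a<1$ we have $\mathbf Ee^{a\zeta}\le\mathbf E\exp(C_a\sum e^{-\chi_i})$. This is finite by Hölder's inequality, because the number of renewals in a unit interval has all exponential moments. So $-\log\mathbf P(\zeta>y)\sim y$.

(iii) The variable $\zeta$ takes arbitrarily small values, so $G_{r,\gamma}$ and $\pi_\gamma$ have the same right end. By (ii), any affine image of $G_{r,\gamma}$ determines its Pareto function. It therefore determines $\gamma$ and $\mathbf E\zeta=1/\mathbf E\eta$, which is strictly monotone in $r$.

For $\gamma<0$ the law is bounded above, and its left tail is lighter than in b). For $\gamma=0$ it has all moments and a doubly exponential left tail. For $\gamma>0$ it is bounded below, so it could only be stable with $\alpha<1$. Such a law, with left end $0$, has $-\log G(x)\sim Cx^{-\alpha/(1-\alpha)}$ at $0$ [16, Theorem 4.12.9]. Then $1/\gamma>\alpha$, and (ii) contradicts $1-G(x)\sim C'x^{-\alpha}$. $\square$

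## 3. Rescaled systems

The next inequality holds for every Poisson system. Its proof is a stopping argument in the spirit of Hoffmann-Jørgensen's inequality.

**Lemma 3.1:** *If $K(H,z)=p>0$, then for all $L,L'\ge0$*

$$K(H+L+L',z)\le4p^{-2}K(H+L,z)K(H+L',z).$$

**Proof:** Set $f(s,x)=\mathbf P(\Phi_s(x)\le z)$. For $x\ge z_0$,

$$f(s,x)\le p/2\quad\text{implies}\quad f(s+L',x)\le(2/p)K(H+L',z). \tag{4}$$

For $s\ge H$ this follows from (P1). For $s<H$ we have $p=\mathbf Ef(s,Z_{H-s})\le\mathbf P(Z_{H-s}\le x)+p/2$. Hence $K(H+L',z)=\mathbf Ef(s+L',Z_{H-s})\ge(p/2)f(s+L',x)$.

We may suppose that $K(H+L,z)<p/2$. The martingale $f(H+L-t,Z_t)$ has no upward jumps, so on $\{Z_{H+L}\le z\}$ it takes the value $p/2$. It does so with probability at most $(2/p)K(H+L,z)$. Apply the strong Markov property and (4) at the first such moment. $\square$

From now until the end of Section 5, the Poisson system has a limit law $G$, and $W$ has c.d.f. $G$. Call $x$ a *point of increase* if $G(x-\varepsilon)<G(x)<G(x+\varepsilon)$ for all $\varepsilon>0$. Almost all points with respect to $G$ are such. After an affine change, $0$ and $-1$ are points of increase. Set $p_0=G(0)$ and $p_1=G(-1)$.

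Let $b_t$ and $b_t-a_t$ be the $p_0$- and $p_1$-quantiles of $Z_t$ at integer times, interpolated linearly. Both are continuous and non-decreasing, and $K(t,b_t+a_tx)\to G(x)$ uniformly. Set $u_t=g(b_t)$, and let $\theta_t$ be the least solution of

$$K(t+\theta_t,b_t)=p_1 .$$

By (P3) and (P4), $\theta_t\to\infty$ and $\theta_t=O(t)$. Also $t+\theta_t$ is non-decreasing. Fix a large $t^0$ and define the *grid* $t^{j+1}=t^j+\theta_{t^j}$.

Given $t_n\to\infty$, write $a,b,\theta$ for the values at $t_n$. The *rescaled system* has

$$g_n(x)=\frac{g(b+ax)-g(b)}a,\qquad N_n(y)=\theta N(g(b)+ay), \tag{5}$$

and flow $\Phi^n_s(x)=(\Phi_{\theta s}(b+ax)-b)/a$. Started from $W_n=(Z_{t_n}-b)/a$, it has at time $s$ the c.d.f.

$$\mu^n_s(x)=K(t_n+\theta s,b+ax)=G\Big(\frac{x-B_n(s)}{A_n(s)}\Big)+o(1). \tag{6}$$

Here $A_n(s)=a_{t_n+\theta s}/a$ and $B_n(s)=(b_{t_n+\theta s}-b)/a$. The error is uniform as long as $t_n+\theta s\to\infty$.

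**Lemma 3.2:**

*(i) Suppose that $s_n\ge0$, $\liminf\mu^n_{s_n}(x)>0$ and $\limsup\mu^n_{s_n}(x')<1$ for some $x<x'$. Then $\log A_n(s_n)$ and $B_n(s_n)$ are bounded. This applies to $s_n=1$.*

*(ii) The integrals $\int_0^1N_n(y)dy$ are bounded, and $\lim_{y\to\infty}\limsup_nN_n(y)=0$.*

**Proof:** (i) Since $\mu^n_{s_n}\le G+o(1)$, a fixed interval carries mass bounded away from zero. As $G$ is uniformly continuous, $A_n(s_n)$ is bounded above. The arguments of $G$ in (6) at $x$ and $x'$ are bounded, which gives the other bounds. For $s_n=1$, take $x=0$ and $x'>0$ with $G(x')<1$.

(ii) While the state is at most $0$, a mark $y$ moves it by at least $y^+\wedge1$. The sum of these quantities over unit time has mean $\int_0^1N_n$ and no larger variance. If the mean were unbounded, $\mu_1^n(0)=p_1$ would be impossible.

A mark above $y$ takes any non-negative state above $y$. Hence $1-\mu^n_1(y)\ge(1-p_0+o(1))(1-e^{-N_n(y)})$, and $\mu_1^n$ is tight by (i). $\square$

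## 4. Small jumps

**Proposition 4.1:** *Suppose that*

$$\theta_tN(u_t+\varepsilon a_t)\to0\quad(t\to\infty)\quad\text{for every }\varepsilon>0. \tag{7}$$

*Then $G$ belongs to a), b) or c).*

**Proof:** *Step 1. The first-order motion is deterministic and affine.* Set $\psi_\lambda(s)=(1-e^{-\lambda s})/(e^\lambda-1)$ and $\psi_0(s)=s$. We claim that every sequence $t_n\to\infty$ has a subsequence along which, for some $\lambda\ge0$,

$$A_n(s)\to e^{-\lambda s},\quad B_n(s)\to\psi_\lambda(s),\quad\frac{\theta_{t_n+\theta s}}\theta\to1,\quad\Phi^n_{s'}(\psi_\lambda(s))\xrightarrow{P}\psi_\lambda(s+s'), \tag{8}$$

locally uniformly in $s\in\mathbb R$ and $s'\ge0$.

Choose $\varepsilon_n\to0$ with $N_n(\varepsilon_n)\to0$, and delete the marks above $\varepsilon_n$. For $x\ge0$, (P5) gives $\mathbf{Var}\,\Phi_s^n(x)\le s\varepsilon_n\int_0^1N_n\to0$. The means are uniformly Lipschitz in $(s,x)$. So along a subsequence $\Phi^n_s(x)\xrightarrow{P}\varphi_s(x)$, where $\varphi$ is a deterministic Lipschitz semigroup on $[0,\infty)$.

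Let $x\ge0$ be a point of increase. By (P1),

$$\liminf\mu_s^n(\varphi_s(x)+2\varepsilon)\ge G(x+\varepsilon),\qquad\limsup\mu_s^n(\varphi_s(x)-2\varepsilon)\le G(x-\varepsilon).$$

By (6), $B_n(s)+A_n(s)x\to\varphi_s(x)$, and the same holds along $s_n\to s$. Thus $B_n(s)\to\psi(s):=\varphi_s(0)$ and $A_n(s)\to A(s)$, where $A$ is continuous and $\varphi_s(x)=\psi(s)+A(s)x$ for such $x$.

Lemma 3.2(i) and the definition of $\theta$ give $\psi(1)=A(1)>0$. So $0$ is not a fixed point, and $\psi(s)>0$ for $s>0$. Points of increase accumulate at $0$ from the right. Writing them as $\psi(y)$, we get a sequence of numbers $y\downarrow0$ with

$$\psi(s+y)-\psi(s)=A(s)\psi(y)\qquad(s\ge0). \tag{9}$$

Taking a differentiability point $s$ with $A(s)>0$ shows that $\psi(y)/y$ has a limit $c$. Hence $\psi'=cA$, $c>0$ and $\psi\in C^1$. By (9), $A\in C^1$, so $\psi\in C^2$. The terms of order $y^2$ in (9) give $cA'=\psi''(0)A$. Therefore $A(s)=e^{-\lambda s}$, with $\lambda\ge0$ by (P1). The equality $\psi(1)=A(1)$ gives $\psi=\psi_\lambda$. Next,

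$$\mu^n_{s'}(\psi_\lambda(s))\to G(\psi_\lambda(s-s')). \tag{10}$$

The right side crosses $p_1$ strictly at $s'=s+1$, which gives the third limit in (8).

This proves (8) for $s\ge0$. To obtain it for $s>-k$, apply the result at the grid point $t^{j-k}$, where $t^j\le t_n<t^{j+1}$.

We note some consequences. Since $\mu_s^n\le\mu_0^n$, letting $s\to\infty$ in the limit shows that $W<\psi_\lambda(\infty)$ a.s. Since $\Phi_1^n(0)\xrightarrow{P}\psi_\lambda(1)>0$, we have $\theta_tN(u_t)\to\infty$. With (7) and (8) this gives

$$N(u_t+\varepsilon a_t)/N(u_t)\to0,\qquad u_{t+s\theta_t}-u_t=o(a_t)\quad(s\text{ bounded}). \tag{11}$$

The fixed point $\omega$ is never reached, because $G$ is continuous. Let $\xi(z)$ be the least solution of $K(\xi(z),z)=p_0$, and set $D_t=\xi(Z_t)-t$. The function $\xi$ is non-decreasing. By (10),

$$\xi(b+a\psi_\lambda(s))=t_n+\theta(s+o(1)),\qquad D_{t_n}/\theta\xrightarrow{\mathcal D}\psi_\lambda^{-1}(W). \tag{12}$$

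Call a state $z$ *admissible at $t$* if $\xi(z)-t=O(\theta_t)$. By (8), for such $z$,

$$\xi(\Phi_d(z))=\xi(z)+d+o_P(\theta_t),\qquad0\le d=O(\theta_t). \tag{13}$$

Statements of this kind are proved along arbitrary sequences. They are therefore uniform when the constants in $O(\cdot)$ are fixed.

*Step 2. The increments of $D$ are asymptotically independent.* Let $t\ge v\to\infty$, and set

$$\Delta(z)=\xi(\Phi_{t-v}(z))-\xi(z)-(t-v).$$

We claim that $\theta_v=O(\theta_t)$. We also claim that $\Delta(z)/\theta_t$ is tight and has asymptotically the same law for all $z$ admissible at $v$.

If $t-v=O(\theta_v)$, this follows from (8) and (13). Suppose that $(t-v)/\theta_v\to\infty$. The variable $Z_v$ lies on each side of $b_v$, and of $b_v-a_v$, with probability bounded away from zero. By (P1) and (12), $(\xi(\Phi_{t-v}(z))-t)/\theta_t$ is tight for these two values of $z$.

Let $z,z'$ be admissible and $d=\xi(z')-\xi(z)$. Up to events of vanishing probability,

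$$\Phi_{t-v+d-\varepsilon\theta_v}(z)\le_{st}\Phi_{t-v}(z')\le_{st}\Phi_{t-v+d+\varepsilon\theta_v}(z). \tag{14}$$

To see this, let the path having more time spend its surplus first, and apply (13) and (P1).

Take $z=b_v-a_v$ and $z'=b_v$, so that $d\sim\theta_v$. If $\theta_t=o(\theta_v)$, then (14) and (13) separate the two tight variables by an arbitrarily large constant, which is impossible. So $\theta_v=O(\theta_t)$.

Now take $z=b_v$ and any admissible $z'$. The tightness just proved also holds at the times $t+d\pm\varepsilon\theta_v$. So (13) and (14) place $\Delta(z')$ stochastically between $\Delta(b_v)\pm\varepsilon\theta_v+o_P(\theta_t)$. The claim follows.

*Step 3. The limit process.* Define $\sigma_t$ by $\mathbf E\exp(-|D_t-D_t'|/\sigma_t)=1/2$, where $D_t'$ is an independent copy. By (12), $\sigma_t/\theta_t$ is bounded away from $0$ and $\infty$.

For a variable $V$ with characteristic function $\phi$, the quantity $\mathbf Ee^{-|V-V'|}$ is the integral of $|\phi|^2$ against the Cauchy law. It strictly decreases when an independent non-degenerate variable is added to $V$. By Step 2, $\limsup\sigma_v/\sigma_t\le1$ for $t\ge v\to\infty$. Moreover, if $\sigma_v/\sigma_t\to1$, every limit of $\Delta(z)/\sigma_t$ is constant. This constant is $0$, since all the limits in (12) have the unique $p_0$-quantile $0$.

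By (13), $\sigma_{t+s}\sim\sigma_t$ for bounded $s$. We may therefore replace $\sigma$ by an equivalent continuous, strictly increasing function. Set

$$V_c^n=D_v/\sigma_{t_n},\quad\text{where }\sigma_v=c\,\sigma_{t_n}.$$

We use Aldous' criterion [17]. It gives tightness in the Skorokhod topology if the marginals are tight and the increments over vanishing intervals after stopping times tend to $0$ in probability.

On an interval $[c_1,c_2]\subset(0,\infty)$, stop when $|V^n|$ first exceeds $L$, and compare by (P1) with an admissible state. Step 2 gives, with $C$ independent of $L$ and for large $n$,

$$\mathbf P\big(\sup|V^n|>L\big)\le2\,\mathbf P\big(|V^n_{c_2}|>L-C\big).$$

So the state at any stopping time is admissible with probability close to one. The criterion now follows from the case $\sigma_v/\sigma_t\to1$ above.

Along a subsequence, $V^n$ converges to a stochastically continuous process $V$ with independent increments and no negative jumps. Also $V_c\xrightarrow{P}0$ as $c\to0$. Hence $V_1$ is infinitely divisible, with Lévy measure on $(0,\infty)$. Being non-degenerate, it is unbounded above [18, Theorems 9.1 and 24.7].

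By (12), the right end of $G$ must equal $\psi_\lambda(\infty)$. This determines $\lambda$ independently of the subsequence. Multiplying $\sigma$ by a constant, we may suppose that $\sigma_t\sim\theta_t$. Then $V_c$ has the law of $c\,\psi_\lambda^{-1}(W)$.

Suppose that $\lambda>0$. Along the grid, $a_t$ decreases geometrically by (8). Summing (8) and (11) gives $\omega<\infty$ and $g(\omega)-u_t=o(a_t)$. No mark exceeds $g(\omega)$, so jumps from admissible states are $o(a_t)$. Thus $V$ is continuous, hence Gaussian, and $W=\psi_\lambda(V_1)$ belongs to b).

*Step 4. The case $\lambda=0$.* Now $W$ has the law of $V_1$, which is self-decomposable. Its Lévy measure is therefore $k(x)dx/x$ with $k$ non-increasing [18, Corollary 15.11]. If $k=0$, then $G$ is normal. Suppose that $k(x_0)>0$ at a continuity point $x_0$.

The number of $c\in(e^{-\delta},1]$ with $V_c-V_{c-}>cx$ is Poisson with mean $\delta k(x)$. By (11) and (12), a mark $u_v+a_vx$ at time $v$ increases $D$ by $\theta_v(x^++o(1))$ when the state is admissible. Set $I_\delta(t)=\{v\le t:\sigma_v\ge e^{-\delta}\sigma_t\}$. Comparing the probabilities of having no such jump gives, at continuity points of $k$,

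$$\int_{I_\delta(t)}N(u_v+a_vx)\,dv\to\delta k(x). \tag{15}$$

By (P1), the displacement during time $\theta_t$ from $b_t$ is at most that from $b_v$. So (8) gives

$$a_v\ge(e^{-\delta}-o(1))\,a_t,\qquad v\in I_\delta(t). \tag{16}$$

Fix a continuity point $\varepsilon<x_0$ of $k$. Set $C=2k(\varepsilon)/k(x_0)$ and $\varepsilon'=(x_0-\varepsilon)/10$. Call $v$ *good* if $N(u_v+\varepsilon a_v)<CN(u_v+x_0a_v)$. By (15), $I_1(t)$ contains a good time for all large $t$. For large good $v$,

$$u_t<u_v+\varepsilon a_v\quad\text{as long as }\max_{[v,t]}a\le10a_v. \tag{17}$$

Indeed, at the first time of equality we would have $N(u_t+\varepsilon'a_t)\ge N(u_v+x_0a_v)>N(u_t)/C$, contrary to (11).

The bound $a_t\le10a_v$ cannot hold for all $t\ge v$. Otherwise $\theta_tN(u_t+\varepsilon'a_t)\ge\theta_tN(u_v+x_0a_v)\to\infty$, contrary to (7). By (16), every large good $v$ is thus followed by a good $v'$ with $a_{v'}\ge3a_v$. So $a_t$ is unbounded.

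Let $t(h)$ be the first time after $t^0$ at which $a_t=h$. For large $h$, a good $v\in I_1(t(h))$ has $h/3\le a_v\le h$. So (17) gives $u_{t(2h)}\le u_{t(h)}+\varepsilon h$. Since $\varepsilon$ is arbitrary, $u_{t(h)}=o(h)$.

Let $\ell$ be the length of $I_\delta(t(h))$. From (15) and (16),

$$\limsup_{h\to\infty}\ell N(e^{\delta}hx)\le\delta k(x)\le\liminf_{h\to\infty}\ell N(e^{-2\delta}hx).$$

Letting $\delta\to0$, we get $N(hx)/N(hx_0)\to k(x)/k(x_0)$ at continuity points. So $N$ is regularly varying and $k(x)=\mathrm{const}\cdot x^{-\alpha}$ [16, Theorem 1.4.1]. Integrability of the Lévy measure gives $0<\alpha<2$.

It remains to exclude a Gaussian component. Start the system from $b_v$ at the left end $v$ of $I_1(t(h))$. By Steps 2 and 3, its final state, centred at $b_{t(h)}$ and divided by $h$, converges to $V_1-V_{1/e}$, jointly with the jumps. Condition on having no mark above $u_{v'}+\varepsilon a_{v'}$ at any time $v'$ of the interval. In the limit this removes the large jumps of $V$ and leaves its Gaussian component unchanged.

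By (P5) and Karamata's theorem, the conditional variance is at most

$$\ell h^{-2}\int_{y\le2\varepsilon h}\big((y-g(z_0))^+\big)^2\nu(dy)\le C'\varepsilon^{2-\alpha}+o(1).$$

Let $\varepsilon\to0$. The Gaussian component vanishes, so $G$ belongs to c). $\square$

## 5. Large jumps

Suppose that (7) fails. By Lemma 3.2 and Helly's theorem, there is a sequence $t_n\to\infty$ along which $g_n\to\hat g$ locally uniformly and $N_n\to\hat N$ weakly on $(0,\infty)$. Here $\hat N$ is finite, right-continuous and not identically zero, and $\hat N(\infty)=0$. Fix any such sequence, and set $y^*=\sup\{y:\hat N(y)>0\}$. We pass to subsequences freely.

**Proposition 5.1:** *If $\hat g(\infty)<y^*$, then $G$ belongs to a) or c).*

**Proof:** We may suppose that $\int_0^{g_n(x)}N_n$ converges to a bounded non-decreasing function of $x\ge0$. Choose $x_n\to\infty$ so slowly that $g_n(x_n)\to\hat g(\infty)$ and the non-increasing functions

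$$w_n(x)=\int_{g_n(x\wedge x_n)}^{g_n(x_n)}N_n(y)\,dy$$

satisfy $\lim_{x\to\infty}\lim_nw_n(x)=0$. By Lemma 3.2(ii), $Y_s=\Phi^n_s(0)$ is tight for each $s$. So we may replace $g_n(x)$ by $g_n(x\wedge x_n)$.

Let $\Sigma^n_s$ be the sum of $(y-g_n(x_n))^+$ over the marks up to time $s$. Along a subsequence it converges to a subordinator $\Sigma$ with non-zero Lévy measure. We have

$$Y_s=\Sigma_s^n+Q_s+\Lambda_s,\qquad Q_s=\int_0^sw_n(Y_v)\,dv,$$

where $\Lambda$ is a martingale with $\mathbf E\Lambda_s^2\le g_n(x_n)\mathbf EQ_s$.

Below, $n\to\infty$ first, and then $s\to\infty$ through the integers. Since $Y\ge\Sigma^n$, we have $\mathbf EQ_s=o(s)$ and $\Lambda_s=o_P(\sqrt s)$. Also $|\Phi_s^n(W_n)-Y_s|\le|W_n|$, and $\Sigma_s$ is unbounded. So Lemma 3.2(i) applies, and we may suppose that $A_n(s)\to A(s)>0$ and $B_n(s)\to B(s)$.

Set $\ell_s=A(s)\vee\sqrt s$ and $L=C\ell_s$, and denote an independent copy by a prime. If $Y_v\ge Y'_{v+L}$ for some $v\le s$, then by (P1) and symmetry $Y_s\ge Y'_{s+L}$ with conditional probability at least $1/2$. But $Y_s-Y_s'=O_P(\ell_s)$. Moreover, $Y'_{s+L}-Y'_s\ge cL$ with probability tending to one, where $c>0$ depends only on $\Sigma$.

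Hence, for large $C$, with probability close to one $Y_v\le Y'_{v+L}$ for all $v\le s$. On this event $Q_s\ge Q'_s-Q'_L=Q_s'-o_P(\ell_s)$. By symmetry, $Q_s$ equals a constant plus $o_P(\ell_s)$.

Thus $\Sigma_s$, suitably centred, has the law of $A(s)W+o_P(\ell_s)$. A non-degenerate random walk is not concentrated on a scale $o(\sqrt s)$, so $\ell_s=O(A(s))$. Therefore $G$ is a limit law of sums of independent copies of $\Sigma_1\ge0$, and it belongs to a) or c) [3]. $\square$

Now let $\hat g(\infty)\ge y^*$. Set $\hat q=\hat N\circ\hat g$, with $\hat N(0)=\hat N(0+)$, and set $\hat\omega=\sup\{x:\hat g(x)<y^*\}$. Choose $x_1$ with $0<\hat g(x_1)<y^*$.

The *tangent* is the Poisson system with function $\hat g$, initial state $x_1$, and mark tail $\hat N$ on $[\hat g(x_1)/2,\infty)$. Denote its flow and c.d.f. by $\hat\Phi$ and $\hat K$. For $x\ge x_1$ only these marks act, so $\Phi^n_s(x)\xrightarrow{\mathcal D}\hat\Phi_s(x)$.

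**Lemma 5.2:** *Along a subsequence, $\mu^n_s\to\mu_s=G\circ\Gamma_s^{-1}$ for all $s\ge0$, where $\Gamma_sx=A(s)x+B(s)$, $A(s)>0$, and $A,B$ are measurable. For $s>0$ the right end of $\mu_s$ is $\hat\omega$. Moreover, $\sup_z|\hat K(s,z)-\mu_s(z)|\to0$ as $s\to\infty$, so the tangent also has the limit law $G$.*

**Proof:** By (P4), $\liminf\mu^n_s(x_1)>0$. By (P2), $\limsup\mu^n_s(z)<1$ for $z<\hat\omega$ and $s>0$. Apply Lemma 3.2(i), and then Helly's theorem to the monotone functions $B_n$ and $B_n-A_n$.

Points $x\ge\hat\omega$ are fixed by $\hat\Phi$, so $\mu_s=G$ on $[\hat\omega,\infty)$. If $G(\hat\omega)<1$, then $\Gamma_1$ is the identity, contrary to $\mu_1(0)=p_1$. So $G(\hat\omega)=1$, and the right end of $\mu_s$ is $\hat\omega$.

Choose $x'\le x_1\le x''<\hat\omega$ such that $[x',x'']$ has $G$-mass above $1-\varepsilon$. By (P2), there is $L$ such that the rescaled system passes from $x'$ above $x''$ within time $L$ with probability above $1-\varepsilon$. By (P1),

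$$\hat K(s+L,z)-2\varepsilon\le\mu_s(z)\le\hat K(s-L,z)+2\varepsilon .$$

Apply (P3). $\square$

If $\hat N(y^*-)>0$, then $\hat N$ takes no small positive values. Lemma 3.2(ii), applied to the tangent, then shows that the tangent satisfies (7). Otherwise $\hat q(z)\to0$ as $z\uparrow\hat\omega$, and we call the tangent *regular*.

**Lemma 5.3:** *For a regular tangent, the limit $R(z)=-\lim_{s\to\infty}s^{-1}\log\mu_s(z)$ exists. Where it is finite and positive, it is a Pareto function with right end $\hat\omega$, whose index $\gamma$ depends only on $G$. Its group is $M_c=\lim_{s\to\infty}\Gamma_{cs}\Gamma_s^{-1}$. Finally, $R(z)=\hat q(z)$ for every $z\in(0,\hat\omega)$ at which $N_n(g_n(z))$ is bounded.*

**Proof:** Lemma 3.1 gives $\mu_{s+s'}(z)\le4G(z)^{-2}\mu_s(z)\mu_{s'}(z)$ when $G(z)>0$. So $R(z)\in[0,\infty]$ exists by subadditivity. It is positive for $z<\hat\omega$, because $\mu_s(z)\to0$.

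Let $z>0$, and suppose that $N_n(g_n(z))$ is bounded. If no mark exceeds $\hat g(z)+\varepsilon$, then $\Phi^n_s(z)\le z+O_P(\varepsilon)$. Hence $\mu_s(z)\ge G(z)e^{-s\hat q(z)}$ and $R(z)\le\hat q(z)$. In particular, $R(z)\to0$ as $z\uparrow\hat\omega$.

Let $0<z'<z<\hat\omega$. After passing $z'$, the system passes $z$ as soon as a fixed number of marks above $\hat g(z)+\delta$ have arrived. Letting $\delta\to0$ gives

$$R(z)\ge R(z')\wedge\hat q(z). \tag{18}$$

Set $U(y)=G^{-1}(e^{-y})$ and $f(y)=\inf\{z:R(z)\le y\}$. Inverting the definition of $R$, we get $\Gamma_sU(sy)\to f(y)$ at small continuity points $y$. The function $f$ is finite near $0$ and is not constant on any interval $(0,y_0)$.

The affine map $\Gamma_{cs}\Gamma_s^{-1}$ takes $\Gamma_sU(csy)$, which tends to $f(cy)$, to $\Gamma_{cs}U(csy)$, which tends to $f(y)$. So it converges to an increasing affine map $M_c$. These maps form a measurable, hence continuous, non-trivial one-parameter group. Write their slopes as $c^\gamma$.

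Fix a small continuity point $y_1$. It follows that $\Gamma_sU(sy)\to M_{y_1/y}f(y_1)$ for all $y>0$. Thus $R$ is a Pareto function, infinite to the left of its orbit. Since $U(s)-U(2s)\sim\mathrm{const}/A(s)$ is regularly varying with index $-\gamma$, the law $G$ determines $\gamma$. Finally, $R(z')>R(z)$ when $R(z)$ is finite, so (18) gives $R(z)\ge\hat q(z)$. $\square$

Call a regular tangent *self-similar* if, for some $s_0>0$ and some one-parameter affine group $M$,

$$\mu_s^n\to G\circ M_{1+s/s_0}^{-1}\quad\text{for all }s>-s_0, \tag{19}$$

and $G$ is carried by an open orbit $J$ on which $M_cx$ increases with $c$.

**Lemma 5.4:** *In a self-similar tangent, $\hat g$ has a constant slope $r\in(0,1]$ on $(x_1,\hat\omega)$, and $G$ is of the type of $G_{r,\gamma}$.*

**Proof:** By Lemma 5.2, $\hat\omega=\sup J$. For $x\le z$ set $\rho(x,z)=\hat N(z-x+\hat g(x))$. The forward equation of the rescaled system is

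$$\mu^n_s(z)-\mu^n_{s'}(z)=\int_s^{s'}\int_{x\le z}N_n(z-x+g_n(x))\,d\mu_v^n(x)\,dv .$$

For $z>x_1$ the integrand is bounded, because $z-x+g_n(x)\ge g_n(z)$. For all but countably many $z$, the discontinuities of $\hat N$ carry no mass in the limit. So for almost all $z\in(x_1,\hat\omega)$ and $c>0$,

$$-\frac{\partial}{\partial c}G(M_c^{-1}z)=s_0\,\mathbf E\big[\rho(M_cW,z);\,M_cW\le z\big].$$

Fix $d>1$ and compare this equation at $(c,z)$ and at $(dc,M_dz)$. The bounded function

$$\phi(y)=\big[d\,\rho(M_{dy}z,M_dz)-\rho(M_yz,z)\big]\mathbf 1_{\{y\le1\}}$$

satisfies $\mathbf E\phi(cY)=0$ for almost all $c$, where $Y>0$ is defined by $W=M_Yz$.

Since $R(z)>0$, the probability $\mathbf P(Y\le1/c)$ decreases exponentially in $c$. So all negative moments of $Y$ are finite, and for $p=1,2,\dots$

$$0=\int_0^\infty c^{p-1}\mathbf E\phi(cY)\,dc=\mathbf EY^{-p}\int_0^1y^{p-1}\phi(y)\,dy .$$

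Hence $\phi=0$ almost everywhere. The function $\rho$ is continuous when $x$ is approached from below and $z$ from above. Therefore

$$\rho(M_dx,M_dz)=\rho(x,z)/d,\qquad x_1<x\le z<\hat\omega. \tag{20}$$

With $x=z$ we get $\hat q(M_dz)=\hat q(z)/d$. So $M$ is the group of the Pareto function $\hat q$. It also follows that $\hat g$ is strictly increasing on $(x_1,\hat\omega)$ and that $\hat N$ is strictly decreasing on its image.

Let $x_1<x<y<\hat\omega$ and $z=x+\hat g(y)-\hat g(x)\le y$. Then $\rho(x,z)=\hat q(y)$, and (20) reads

$$\hat N\big(\hat g(M_dx)+d^\gamma(z-x)\big)=\hat N(\hat g(M_dy)).$$

Thus $\hat g(M_dy)-\hat g(M_dx)=d^\gamma(\hat g(y)-\hat g(x))$. The difference quotients of $\hat g$ are invariant under $M$, so its derivative is a constant $r\in(0,1]$.

After a change of units the tangent is the standard system. Apply Lemmas 2.2(i) and 5.2. $\square$

## 6. Limit laws and domains of attraction

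**Theorem 6.1:** *Under $H_0$ and (2), every limit law belongs, up to location and scale, to one of the families a)–d). Every law in these families occurs.*

**Proof:** By Lemma 2.1 we may consider a Poisson system. Consider also its tangents, their tangents, and so on. All have the limit law $G$. If Proposition 4.1 or 5.1 applies to one of them, then $G$ belongs to a)–c). Otherwise each of them has a tangent, and all these tangents are regular.

In this last case we find among them a system such that

$$K(ct,b_t+a_tx)\to G(M_c^{-1}x)\qquad(c>0) \tag{21}$$

for a non-trivial one-parameter affine group $M$. By Lemma 5.2, it suffices to find a tangent for which $\Gamma_s^{-1}\Gamma_{cs}$ converges to such a group. The order of the factors is opposite to that in Lemma 5.3. Take any regular tangent; it has $A(cs)/A(s)\to c^\gamma$.

If $\gamma>0$, the regular variation of $U(s)-U(2s)$ shows that $G$ has a finite left end $x_*$. The left end $\Gamma_sx_*$ of $\mu_s$ lies in $[x_*,x_1]$, while $A(s)\to\infty$. So $\Gamma_s^{-1}\Gamma_{cs}x\to x_*+c^\gamma(x-x_*)$.

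If $\gamma<0$, then $\hat\omega$ is finite. The right end $x^*$ of $G$ satisfies $\Gamma_sx^*=\hat\omega$ for all $s>0$. So $\Gamma_s^{-1}\Gamma_{cs}x\to x^*+c^\gamma(x-x^*)$.

If $\gamma=0$, then $A$ is slowly varying. Since $\theta_t=O(t)$, a tangent of this tangent has $A\equiv1$. Its maps $\Gamma_s$ commute, and Lemma 5.3 gives the required convergence.

In each case $G$ is carried by one open orbit of $M$. Under (21), $\theta_t/t\to c_0-1$, where $M_{c_0}(-1)=0$. So any tangent of a system satisfying (21) is self-similar, with $s_0=1/(c_0-1)$. By Lemma 5.4, $G$ belongs to d).

The laws d) occur by the sufficiency part of the next theorem. The laws a)–c) are obtained in Section 7. $\square$

Recall that $F_i\in D(\gamma)$ means that, for some $\alpha_{im}>0$ and $\beta_{im}$,

$$m\,[1-F_i(\beta_{im}+\alpha_{im}x)]\to\pi_\gamma(x),\qquad x\in J_\gamma .$$

**Theorem 6.2:** *Under $H_0$ and (2), the system has the limit law $G_{r,\gamma}$ if and only if*

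$$F_1\in D(\gamma),\qquad F_2\in D(\gamma),\qquad\alpha_{1m}/\alpha_{2m}\to r. \tag{22}$$

*In this case $(T^{(m)}-\beta_{2m})/\alpha_{2m}$ converges in distribution to $G_{r,\gamma}$.*

**Proof:** *Sufficiency.* Write $\alpha_t,\beta_t$ for the constants of $F_2$ at $m=\lfloor t\rfloor$. Use the coordinate $(z-\beta_t)/\alpha_t$ and the time unit $t$. By (22) and $F_2=F_1\circ g$, the rescaled $g$ and $N$ converge to $rx$ and $\pi_\gamma(y/r)$. So the flow from any point of $J_\gamma$ converges to the standard flow.

By (P2), the mean passage time from $\beta_t$ above $\beta_{2t}$ is $O(t)$. Summing over dyadic levels, the mean passage time from $0$ above $\beta_t$ is $O(t)$. Hence $\limsup K(t,\beta_{\varepsilon t})\le C\varepsilon$. Together with (P4), this shows that $(Z_t-\beta_t)/\alpha_t$ is tight in $J_\gamma$.

Run the system from time $t$ to time $Lt$. We have $\alpha_{Lt}/\alpha_t\to L^\gamma$ and $(\beta_{Lt}-\beta_t)/\alpha_t\to\pi_\gamma^{-1}(1/L)$. Let $t\to\infty$ and then $L\to\infty$. The assertion follows from Lemma 2.2(i), which is uniform over compact sets of initial states by (P1).

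*Necessity.* Normalize $G$ as in Section 3, and let $\pi$ and $M$ be its Pareto function and group. By Lemma 2.2(iii), the hypotheses of Propositions 4.1 and 5.1 never hold for a system with this limit. Index the values at the grid points by $j$, and set $\kappa_j=\theta_jq(b_j)$.

*Step 1. Grid points with $\kappa_j\le C$.* Rescale along a sequence of such points. If $\hat N=0$, then all $x\ge0$ are fixed in the limit, because $N_n(0)$ is bounded. This is impossible, as in the proof of Lemma 5.2. So we obtain a regular tangent. By Lemma 5.3, $\hat q=R$ on $(0,\hat\omega)$. Thus $\hat g$ is strictly increasing there, $\hat N$ is continuous, and $\theta q(b+az)\to R(z)$ for $z>0$.

The ratio $\theta_{j+1}/\theta_j$ is bounded below by (P4), and bounded above because $\mu_s(z)\to0$. By Lemma 3.2(i), the rescaled $b_{j+1}$ and $b_{j+2}$ have distinct subsequential limits in $(0,\hat\omega)$. This holds for every sequence. So there are $c,C'>0$ such that, for large $j$ with $\kappa_j\le C$,

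$$1+c\le q(b_{j+1})/q(b_{j+2})\le C'. \tag{23}$$

For such $j\to\infty$ we also have

$$-\log K(t^j+L,z)\sim Lq(z)\quad\text{if }z\in[b_{j+1},b_{j+2}]\text{ and }L/\theta_j\to\infty. \tag{24}$$

One inequality is (P4). For the other, pass to a tangent in which the rescaled $z$ tends to $\hat z$. Choose $s$ with $4G(\hat z)^{-2}\mu_s(\hat z)<e^{-(1-\varepsilon)sR(\hat z)}$, and iterate Lemma 3.1 with $H=t^j$ and step $s\theta_j$.

*Step 2. Long runs.* Suppose that $\kappa_j\le C$ for $j_n-k_n\le j\le j_n$, where $k_n\to\infty$. Rescale at $t^{j_n}$. Along a subsequence, for each $i\ge1$, the time $t^{j_n-i}$ and the level $b_{j_n-i}$ have rescaled limits $-s_i$ and $z_i$.

The Pareto functions given by Step 1 at these times agree on overlaps. They therefore form one Pareto function $\hat q$. By (23), $\hat q(z_i)$ grows geometrically, so $z_i$ tends to its left end. Since $s_{i+1}-s_i\le C/\hat q(z_{i+1})$, the $s_i$ increase to a finite limit $s_0$.

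By Lemma 5.2, for every $s>-s_0$ the limit $\mu_s=G\circ\Gamma_s^{-1}$ exists and has the same right end as $\hat q$. By Lemma 2.2(ii) and (24), at the left end of $\hat q$,

$$\pi(\Gamma_s^{-1}z)\sim-\log\mu_s(z)\sim(s+s_0)\,\hat q(z).$$

The outer expressions are Pareto functions, so they are equal. Hence $\hat q=\pi/s_0$ and $\Gamma_s=M_{1+s/s_0}$. The equality $\Gamma_1(-1)=0$ determines $s_0$ from $G$.

The tangent is therefore self-similar. By Lemmas 5.4 and 2.2(iii), $\hat g(x)=rx$ on $[0,\hat\omega)$. Moreover, $\theta_{j_n+1}/\theta_{j_n}\to1+1/s_0$, and

$$\kappa_{j_n+1}\to\kappa^*:=\pi(0)/s_0. \tag{25}$$

*Step 3. A sufficiently long run never ends.* The proof of Theorem 6.1 provides a self-similar iterated tangent. By Lemma 5.2 and a diagonal argument, its data $\hat N,\hat g,\mu_s$ are limits of rescalings (5), (6) of the original system, with suitable $t_n,a,b,\theta$.

Put $t=t_n+\theta s$ for these rescalings. Locally uniformly in large $s$, the ratio $\theta_t/\theta$ tends to the parameter $1+s/s_0$ of (19), and $\theta q(b_t)$ tends to a constant divided by that parameter. So for some $C$ the grid contains arbitrarily long runs with $\kappa_j\le C$.

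Take $C>\kappa^*$. By (25), sufficiently long runs cannot end. Hence $\kappa_j\le C$ for all large $j$, and Step 2 applies along the whole grid. Using it also at $j-i$ for each fixed $i$, we obtain, on the entire domain of $\pi$,

$$\theta_jq(b_j+a_jx)\to\pi(x)/s_0,\qquad\frac{g(b_j+a_jx)-g(b_j)}{a_j}\to rx .$$

For $\theta_j\le m<\theta_{j+1}$, normalize $F_2$ by $x\mapsto b_j+a_jM_{m/\theta_j}x$ and $F_1$ by $x\mapsto g(b_j)+ra_jM_{m/\theta_j}x$. In both cases $m(1-F_i)$ tends to $\pi/s_0$. This gives (22). $\square$

**Corollary 6.3:** *Suppose in addition that $g(y)-g(x)\ge r_0(y-x)$ for $x\le y$ and some $r_0>0$. Then a limit law exists if and only if (22) holds for some $r\in(0,1]$ and $\gamma$. In particular, under $H_0^*$ a limit law exists if and only if $F_1\in D(\gamma)$ for some $\gamma$. It is then of the type of $G_{r,\gamma}$, and is never normal.*

**Proof:** Tangents inherit the lower bound on the slope. This bound excludes (7), by (8) and (11), and gives $\hat g(\infty)=\infty$. So the proof of Theorem 6.1 leads to d). Apply Theorem 6.2 and Lemma 2.2(iii). $\square$

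## 7. Examples

The following systems complete the proof of Theorem 6.1.

**Normal law.** Let $F_1(x)=1-e^{-x}$ and $g(y)=\log(1+y)$. The positive states visited by the Poisson system form a Poisson process of unit rate. The holding time at $x$ is exponential with mean $1+x$.

The passage time above $z$ thus has mean $1+z+z^2/2$, variance asymptotic to $2z^3/3$, and $k$-th cumulant $O(z^{k+1})$. So it is asymptotically normal. Define $b_t$ by $1+b_t+b_t^2/2=t$. Then $(Z_t-b_t)/\sqrt{2b_t/3}\xrightarrow{\mathcal D}\mathcal N$.

**Reflected lognormal laws.** Fix $c>0$. Write $y\in[0,1)$ as $y=1-e^{-L}$, and set

$$\delta(L)=e^{-L}-e^{-\sqrt{L^2+2c}},\qquad g(y)=\delta(0)-\delta(L),$$

with $g=\delta(0)$ on $[1,\infty)$. Differentiation shows that (2) holds. Let

$$1-F_1(\delta(0)-d)=1/\log\big(e+\log(\delta(0)/d)\big),\qquad0<d\le\delta(0).$$

A jump from $y$ has size $\delta(L)(1-V)$, where $0\le V\le1$. With $h=e+\log(\delta(0)/\delta(L))$,

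$$\mathbf P(V>v)=1-\frac{\log h}{\log(h-\log v)}\le\frac{-\log v}{h\log h}.$$

So $\mathbf EV=o(1/L)$. The successive values $L_n$ satisfy $0\le L_n^2+2c-L_{n+1}^2\le CV_n$. Hence $L_n^2\sim2cn$ a.s. This gives $\sum_{i\le n}V_i=o(\sqrt n)$, and so $L_n=\sqrt{2cn}+o(1)$ a.s.

The conditional mean of the $n$-th holding time is then $m_n+o(n^{-1/2})$, with deterministic $m_n\sim\frac12\log n$. By the central limit theorem, the number of jumps up to time $t$ is asymptotically normal, with a deterministic centring $n_t$ and variance $n_t$. Therefore

$$e^{\sqrt{2cn_t}}\,(Z_t-1)\xrightarrow{\mathcal D}-\exp\big(\sqrt{c/2}\;\mathcal N\big).$$

**Stable laws.** Let $1-F_1(x)=(1+x)^{-\alpha}$ with $0<\alpha<2$, and let $g(y)=\log\log(e+y)$. Set $S_m=X_1+\dots+X_m$ and $w(y)=\mathbf E(X_1\wedge g(y))$. Then

$$T^{(m)}=S_m-\Lambda_m-\sum_{j<m}w(T^{(j)}),$$

where the martingale $\Lambda$ has $j$-th increment of variance $O(\log j)$. So $\Lambda_m=O(\sqrt m\log^2m)$ a.s.

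Eventually $T^{(j)}\le S_j\le j^{2/\alpha}$. Every late $X_j>1+2\log\log j$ therefore contributes at least $1$, and eventually $T^{(j)}\ge j/\sqrt{\log j}$. Above this level $w'\le g'=o(1/j)$.

Take an independent copy, and set $d_m=\max_{j\le m}|T^{(j)}-T'^{(j)}|/\sqrt j$. For $j\le m$,

$$\sum_{i<j}|w(T^{(i)})-w(T'^{(i)})|\le C+\varepsilon_j\sqrt j\,d_m, \tag{26}$$

where $C$ is a.s. finite, $\varepsilon_j\le1/2$ and $\varepsilon_j\to0$.

Truncation gives $\mathbf P(\max_{j\le n}|S_j-S_j'|>x)\le C'nx^{-\alpha}$. Summing over dyadic $n$ yields $\max_{j\le m}|S_j-S_j'|/\sqrt j=O_P(m^{1/\alpha-1/2})$. By (26), $d_m$ is of the same order.

Using (26) again, $\sum_{j<m}w(T^{(j)})$ equals a constant plus $o_P(m^{1/\alpha})$. So $T^{(m)}$ has the same stable limit law as $S_m$.
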